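# One Bit Is Enough: The Exact Complexity of POMDP Planning under Bounded Rényi Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for likelihood-weighted tree search in partially observable Markov decision processes (POMDPs) assume that the Rényi divergence between the posterior and prior laws of the state trajectory is at most some constant $K$. This assumption makes beliefs easy to represent with particles. We ask how much easier it makes planning, and find a sharp threshold. Approximating the optimal value to a factor of $K$ is NP-complete, and an open-loop plan attains that factor. Approximating it to any smaller factor is PSPACE-complete. For $K\le 2$, hardness holds with two actions and binary observations, all but one of which are pure noise. We also locate the boundary between NP and PSPACE for every Rényi order greater than one, and show that improving on the open-loop guarantee can require exponentially long heuristic advice.

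## 1 Introduction

A POMDP models an agent that must act on noisy evidence about its state. Over a finite horizon, the complexity of planning depends on whether there is any evidence at all. The general problem is PSPACE-complete, while the problem with no observations is NP-complete [Papadimitriou and Tsitsiklis, 1987]. The difference matters for tree search. Without observations, an optimal policy is a single path that a good heuristic could point to. With observations, a good policy may have no small description.

Lim, Tomlin and Sunberg [2020] analyze partially observable weighted sparse sampling (POWSS) under an assumption that interpolates between these cases. They require $d_\infty\le K$, meaning that conditioning on the observations never multiplies the probability of a state trajectory by more than $K$. The number of particles they need is then polynomial in $K$, although the fully expanded tree is exponential in the horizon. They leave the analysis of search heuristics open. They also suggest that the divergence may indicate difficulty for likelihood-weighted solvers, much as the covering number of the optimal reachable beliefs does for point-based solvers.

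This raises a question about the assumption itself. If $K=1$, the agent is blind. If $K=2$, it learns at most one bit during the whole episode. *Is planning with so little information more like blind planning, or more like general planning?*

We show that the answer switches at exactly the accuracy given by the divergence. A short argument shows that some open-loop plan earns a $1/K$ fraction of the optimal value. Our main result is that any better approximation is PSPACE-complete, for every $K>1$. Consequently, unless PSPACE collapses to the class MA of Merlin–Arthur proofs, no polynomial-size policy can always earn a fraction $1/K+\epsilon$. This applies equally to sparse trees, finite-state controllers and other efficiently executable representations. With access only to a generative model, we prove an unconditional exponential lower bound.

Standard hardness reductions present the agent with many random challenges and record them in the state, which makes $d_\infty$ exponential. Avoiding this takes two components. (1) The challenges arrive as sensor noise, the agent reports them through its actions, and one report is secretly audited. (2) Because the agent can falsify most reports and still beat the open-loop guarantee, we need a proof system for PSPACE that remains sound when the prover rewrites almost all of the challenges.

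Sections 2 and 3 give definitions and earlier work. Section 4 constructs the audited POMDPs, and Section 5 states the proof system. Section 6 contains the main theorems. Section 7 illustrates them with the sensor of the tiger problem.

## 2 Preliminaries

### POMDP Formulation

A POMDP consists of $(S,A,O,\mathcal T,\mathcal Z,R,\gamma)$, an initial belief $b_0$ and a horizon $D$. Taking action $a_n$ in state $s_{n-1}$ produces $s_n\sim\mathcal T(\cdot\mid s_{n-1},a_n)$ and $o_n\sim\mathcal Z(\cdot\mid a_n,s_n)$. A policy chooses each action from the earlier actions and observations. We assume that the return

$$U=\sum_{n=1}^{D}\gamma^{n-1}R(s_{n-1},a_n)$$

always lies in $[0,1]$, and write $V^*$ for its largest expectation. An *open-loop plan* is a fixed action sequence.

Our hard instances have $\gamma=1$ and pay a single reward at the last step. One may instead take $\gamma=1-1/(2D)$ and rescale that reward by a factor of at most 2. The instances have finitely many observations. To make the observation space continuous, replace each symbol by a uniform point in its own subinterval of $[0,1]$. This changes neither values nor divergences.

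**Rényi divergence.** Fix a history $(a_1,o_1,\dots,a_d,o_d)$ of positive probability. Let $\mathcal Q^d$ be the law of $s_{0:d}$ when these actions are played open-loop, and let $\mathcal P^d$ be that law conditioned on the observations. Their ratio is the importance weight

$$w(s_{0:d})=\frac{\prod_{n\le d}\mathcal Z(o_n\mid a_n,s_n)}{\mathbb E_{\mathcal Q^d}\prod_{n\le d}\mathcal Z(o_n\mid a_n,s_n)}.$$

As in Lim et al. [2020], put $d_\alpha=\mathbb E_{\mathcal Q^d}[w^\alpha]$ for $1<\alpha<\infty$, and $d_\infty=\operatorname{ess\,sup}_{\mathcal Q^d} w$. A POMDP is *$(\alpha,K)$-bounded* if $d_\alpha\le K$ for every such history with $d\le D-1$. The case $\alpha=\infty$ is their assumption (ii). For $0<q<p\le1$, the corresponding divergences between two coins are

$$d_\alpha(p\|q)=p^\alpha q^{1-\alpha}+(1-p)^\alpha(1-q)^{1-\alpha},\qquad d_\infty(p\|q)=p/q .$$

**Computational models.** Except in Theorem 4, a POMDP is given by tables of rational numbers, with $D$ in unary. The problem $\mathrm{Gap}_{\alpha,K}(p,q)$ is to distinguish $V^*\ge p$ from $V^*<q$, given an $(\alpha,K)$-bounded POMDP. The four parameters are fixed constants. Completeness refers to promise problems under polynomial-time many-one reductions. In Theorem 4, the planner instead calls a generative model $G(s,a)$ that samples a next state, an observation and a reward.

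## 3 Additional Related Work

The closest complexity results are those of Papadimitriou and Tsitsiklis [1987] and Lusena et al. [2001]. The latter rule out constant-factor approximation unless P = PSPACE for general POMDPs, and unless P = NP for unobservable ones. The PSPACE reductions in these papers reveal a growing number of random bits about the trajectory. To our knowledge, PSPACE-hardness was not previously known under any constant divergence bound.

On the positive side, Lim et al. [2023] use bounded $d_\infty$ to justify particle belief approximation in general. Hsu et al. [2007] show that planning remains NP-hard when the optimal reachable beliefs have a small cover, but becomes efficient once a suitable cover is supplied. Golowich et al. [2022] obtain quasipolynomial planning when observations are sufficiently informative. Kong and Indelman [2026] and Laouar et al. [2026] save computation by selectively ignoring observations, with bounds on the resulting loss.

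Our proofs borrow arithmetization and the merging of claims along a curve [Lund et al., 1992; Shamir, 1992], the linearization operator of Shen [1992], and the verification of a stream by secret fingerprints [Lipton, 1990; Condon, 1993]. The audits are a form of random spot-checking. Interactive proofs are known to tolerate weak random sources with entropy in every block [Dodis et al., 2004] and adversarial corruption of the communication channel [Bishop and Dodis, 2016]. Here the prover may replace the verifier's coins themselves, after seeing them, in almost every round.

## 4 Constructions

We first define audits, and then a POMDP that combines an audit with a check on the agent's actions.

### 4.1 Audits

Identify $\{0,1\}^k$ with the field $F$ of size $2^k$.

**Definition 1 (Audit).** An audit consists of a random secret $\zeta$, a distribution $Z_\zeta$ on $F$ and a set $H_\zeta\subseteq F$, such that a *signal* $x\sim Z_\zeta$ is uniform after averaging over $\zeta$. The *score* of a report $y$ is

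$$\sigma(x,y)=\mathbb P(y\in H_\zeta\mid x).$$

The *honest score* and the *list score* are

$$\sigma^+=\mathbb E\,\sigma(x,x),\qquad \sigma^-(\Delta)=\max_{B\subseteq F,\ |B|\le\Delta}\ \mathbb E\max_{y\in B}\sigma(x,y),$$

where an empty maximum is zero.

The list score is the best an agent can do if it must report from a short list fixed before the signal arrives. We use two audits.

**Affine audit.** Let $0<h<p\le1$, and fix $I\subset F$ with $|I|=h2^k$. The secret is a uniform pair $(\mu,\nu)\in F^2$ with $\mu\ne0$, and $H_\zeta=\mu I+\nu$. The signal is uniform on $H_\zeta$ with probability $p$, and uniform on its complement otherwise.

**Bit audit.** Let $K>1$ be rational and $\ell=\lceil\log_2K\rceil$. Set $\beta_1=\dots=\beta_{\ell-1}=1$ and $\beta_\ell=K2^{1-\ell}-1\in(0,1]$, so that $\prod_j(1+\beta_j)=K$. Split the $k$ positions into $\ell$ equal blocks. For each block $j$, the secret contains an independent uniform position $i_j$ in that block and an independent fair bit $\theta_j$.

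Given the secret, the signal bits are independent. Bit $i_j$ equals $\theta_j$ with probability $(1+\beta_j)/2$, and every other bit is fair. The set $H_\zeta$ contains the strings $y$ with $y_{i_j}=\theta_j$ for all $j$.

**Lemma 1 (Audit Scores).** *Both constructions are audits, and their scores satisfy*

$$\text{affine audit:}\qquad \sigma^+=p,\qquad \sigma^-(\Delta)\le h+(\Delta+1)2^{-k};$$

$$\text{bit audit:}\qquad \sigma^+=K2^{-\ell},\qquad \sigma^-(\Delta)\le 2^{-\ell}+\sqrt{2\ln(\Delta+1)/k}.$$

*For every fixed $x$ in the affine audit, $2^kZ_\zeta(x)$ equals $p/h$ with prior probability $h$, and equals $(1-p)/(1-h)$ otherwise.*

The proof is in Appendix B.

### 4.2 The Audited POMDP

With polynomially many states, a POMDP cannot store a long action sequence. It can still check one, by the following standard form of fingerprinting. Appendix C includes a proof for completeness.

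**Lemma 2 (Streaming Check).** *Fix $\delta\in(0,1)$. From a Boolean circuit $\Psi$ one can construct, in polynomial time, a family of deterministic automata indexed by polynomially many seeds $\rho$. Each reads an input to $\Psi$ followed by a suffix of fixed polynomial length. If $\Psi$ accepts the input, some suffix makes every automaton accept. If $\Psi$ rejects the input, every suffix makes at most a $\delta$ fraction accept.*

Now let $\Psi$ be a circuit on *transcripts* $(M_1,y_1,\dots,M_N,y_N)$, where the messages $M_t$ are bit strings of fixed lengths and $y_t\in F$. The *audited POMDP* has actions $\{0,1\}$, which the agent uses to write bits. Its initial state contains three independent hidden values that never change: a uniform round $t^*\in\{1,\dots,N\}$, an audit secret $\zeta$ and a uniform seed $\rho$.

Each round $t=1,\dots,N$ has three phases:

1. The agent writes $M_t$.
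2. The agent observes a signal $x_t\in F$, and its actions are ignored. The signal has law $Z_\zeta$ if $t=t^*$ and is uniform otherwise.
3. The agent writes a report $y_t$.

The agent then writes a suffix. All written bits are fed to the automaton with seed $\rho$. A final step pays 1 if the automaton accepts and $y_{t^*}\in H_\zeta$. There are no other rewards.

With the affine audit, $O=F$ and a signal takes one step. With the bit audit, $O=\{0,1\}$ and a signal takes $k$ steps. This is a valid observation model because the signal bits are independent given $\zeta$. Outside phase 2, observations are independent and uniform.

The state consists of $(t^*,\zeta,\rho)$, a clock, the automaton state and a register for $y_{t^*}$. Transitions are deterministic. For fixed $\delta$ and fixed audit parameters $p,h$ or $K$, the tables can be constructed in time polynomial in $|\Psi|$, $N$ and $2^k$.

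## 5 Interactive Proofs

The circuit $\Psi$ sees the reports $y_t$ but never the signals $x_t$. We therefore need a proof system whose soundness says something even when the prover chooses the challenges.

**Theorem 1 (Proofs with Rewritten Challenges).** *Let $\psi$ be a closed quantified Boolean formula with $n$ variables and a 3-CNF matrix of $m$ clauses. For $N\ge1$, put*

$$r=n(n+1),\qquad \Delta=2nN(3m+2n), \tag{1}$$

*and let $F$ be a given field of size $2^k>\Delta$. In time polynomial in $n,m,N,k$, one can construct a circuit $\Psi$ on $N$-round transcripts with the following properties.*

*(a) If $\psi$ is true, there is a rule for choosing each $M_t$ from $y_1,\dots,y_{t-1}$ under which $\Psi$ accepts for every sequence $y_1,\dots,y_N$.*

*(b) If $\psi$ is false, each prefix $(M_1,y_1,\dots,M_t)$ determines a set $B_t\subseteq F$ with $|B_t|\le\Delta$, such that every accepted transcript has $y_t\notin B_t$ in fewer than $r$ rounds.*

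In the usual protocol for PSPACE, one well-chosen challenge converts a false claim into a true one, after which the prover is safe. Our verifier keeps every claim and challenges all of them again in each round. A well-chosen challenge then only delays the prover's exposure by one round. The proof is in Appendix A.

Two features of (1) are needed below. The number $r$ does not depend on $N$, so the exceptional rounds can be made an arbitrarily small fraction. The number $\Delta$ does not depend on $F$, so the lists can be made very sparse.

## 6 Complexity

### 6.1 Guarantees for Open-Loop Plans

The easy side of the threshold follows from the data processing inequality.

**Lemma 3 (Open-Loop Guarantee).** *If a POMDP is $(\alpha,K)$-bounded, $V^*\ge p$ and $K\le d_\alpha(p\|q)$, then some open-loop plan has value at least $q$. Every $(\infty,K)$-bounded POMDP has an open-loop plan of value at least $V^*/K$.*

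*Proof.* Under any policy, the conditional law of $s_{0:D-1}$ given $(a_1,o_1,\dots,o_{D-1},a_D)$ is $\mathcal P^{D-1}$, since the policy's probabilities cancel in Bayes' rule. Hence some history has $u:=\mathbb E_{\mathcal P^{D-1}}U\ge V^*$. Playing its actions open-loop earns $v:=\mathbb E_{\mathcal Q^{D-1}}U$. For $\alpha=\infty$ we have $u=\mathbb E_{\mathcal Q^{D-1}}[wU]\le Kv$, which gives both claims.

Let $\alpha<\infty$ and suppose that $v<q$. Since $u>0$, we have $v>0$. Hölder's inequality gives $u^\alpha v^{1-\alpha}\le\mathbb E_{\mathcal Q^{D-1}}[w^\alpha U]$. Adding the same inequality for $1-U$ yields $d_\alpha(u\|v)\le K$. Differentiation shows that, for $u>v$, this divergence is strictly increasing in $u$ and strictly decreasing in $v$. Thus $d_\alpha(u\|v)>d_\alpha(p\|q)\ge K$, a contradiction. ∎

### 6.2 Hardness Beyond the Open-Loop Guarantee

Our main results say that planning is PSPACE-complete as soon as Lemma 3 stops applying.

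**Theorem 2 (Complexity Threshold).** *Fix $\alpha\in(1,\infty]$, $K\ge1$ and rationals $0<q<p\le1$. Then $\mathrm{Gap}_{\alpha,K}(p,q)$ is*

- *NP-complete if $K\le d_\alpha(p\|q)$;*
- *PSPACE-complete if $K>d_\alpha(p\|q)$.*

*In particular, under $d_\infty\le K$ the problem is NP-complete when $p/q\ge K$ and PSPACE-complete when $p/q<K$.*

**Theorem 3 (Binary Actions and Observations).** *Fix a rational $K>1$, let $\ell=\lceil\log_2K\rceil$, and fix $0<\epsilon<(K-1)2^{-\ell}$. It is PSPACE-hard to distinguish*

$$V^*\ge K2^{-\ell}\qquad\text{from}\qquad V^*\le2^{-\ell}+\epsilon$$

*for $(\infty,K)$-bounded POMDPs with $|A|=|O|=2$ and deterministic transitions. This holds even if, given any state trajectory, all but $\ell$ of the observations are fair coins.*

We prove both theorems by first bounding the divergence of the audited POMDP and then bounding its value.

#### Divergence of the Audited POMDP

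**Lemma 4 (Bounded Divergence).** *Under every policy, the observations of the audited POMDP are independent and uniform. With the affine audit, the POMDP is $(\alpha,d_\alpha(p\|h))$-bounded for every $\alpha\in(1,\infty]$. With the bit audit, it is $(\infty,K)$-bounded.*

*Proof.* The observation law depends only on $t^*$, $\zeta$ and the clock. For each fixed $t^*$, averaging over $\zeta$ makes the entire observation sequence uniform. This proves the first claim. It also shows that $w$ is the likelihood of the observations so far divided by their uniform probability.

For the affine audit, fix a history. If the signal of round $t^*$ has not arrived, then $w=1$. Otherwise $w=2^kZ_\zeta(x_{t^*})$. Let $\phi$ be the fraction of rounds whose signals have arrived. Lemma 1 gives $w\le p/h$ and

$$\mathbb E_{\mathcal Q^d}[w^\alpha]=(1-\phi)+\phi\,d_\alpha(p\|h)\le d_\alpha(p\|h),$$

where the last step uses $d_\alpha(p\|h)\ge1$.

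For the bit audit, $w$ has one factor $1\pm\beta_j$ for each secret position already observed. Therefore $w\le\prod_j(1+\beta_j)=K$. ∎

#### Value of the Audited POMDP

**Lemma 5 (Value Gap).** *Build the audited POMDP from the circuit of Theorem 1. If $\psi$ is true, then $V^*\ge\sigma^+$. If $\psi$ is false, then*

$$V^*\le\sigma^-(\Delta)+\frac rN+\delta .$$

*Proof.* Fix a policy $\pi$ and condition on all of its actions and observations. The observation law is uniform for every value of $(t^*,\rho)$, so these two variables remain independent and uniform. Given them, $\zeta$ has the audit's posterior law for the signal $x_{t^*}$. Let $\chi$ be the fraction of seeds whose automata accept the written string. Then

$$V^\pi=\mathbb E\Big[\chi\cdot\frac1N\sum_{t=1}^N\sigma(x_t,y_t)\Big]. \tag{2}$$

If $\psi$ is true, the agent reports $y_t=x_t$, follows the rule in Theorem 1(a), and writes the suffix supplied by Lemma 2. Then $\chi=1$, and (2) equals $\sigma^+$.

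Suppose that $\psi$ is false. If $\Psi$ rejects the transcript, then $\chi\le\delta$. If $\Psi$ accepts, then $y_t\notin B_t$ in fewer than $r$ rounds. In either case,

$$\chi\cdot\frac1N\sum_t\sigma(x_t,y_t)\le\delta+\frac rN+\frac1N\sum_t\max_{y\in B_t}\sigma(x_t,y).$$

The set $B_t$ is determined before $x_t$ arrives. By Lemma 4, $x_t$ is uniform and independent of $B_t$. Each maximum therefore has expectation at most $\sigma^-(\Delta)$. ∎

*Proof of Theorem 2.* Suppose that $K\le d_\alpha(p\|q)$. By Lemma 3, every instance with $V^*\ge p$ has an open-loop plan of value at least $q$. No instance with $V^*<q$ has one. A plan can be evaluated exactly in polynomial time, so the problem is in NP.

For NP-hardness, apply Lemma 2 with $\delta=q/2$ to an instance of circuit satisfiability. Hide a uniform seed in the initial state, let the agent write the input and suffix under a constant observation, and pay 1 for acceptance. This POMDP has $d_\alpha=1$. Its value is 1 if the circuit is satisfiable, and at most $q/2$ otherwise.

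Now suppose that $K>d_\alpha(p\|q)$. Membership in PSPACE follows from the usual depth-first evaluation of the history tree. For hardness, we reduce from the truth of a quantified Boolean formula $\psi$. By continuity, there is a dyadic rational $h\in(0,q)$ with $d_\alpha(p\|h)\le K$. Set $\delta=(q-h)/4$ and $N=\lceil r/\delta\rceil$, with $r$ and $\Delta$ as in (1).

Choose the least $k$ for which $h2^k$ is an integer and $(\Delta+1)2^{-k}\le\delta$. Then $2^k>\Delta$, and $2^k$ is polynomial in $|\psi|$. The field can be found by exhaustive search, so the POMDP with the affine audit can be built in polynomial time. It is $(\alpha,K)$-bounded by Lemma 4. By Lemmas 1 and 5, its value is at least $p$ if $\psi$ is true, and at most $h+3\delta<q$ if $\psi$ is false. ∎

*Proof of Theorem 3.* Use the bit audit with $\delta=\epsilon/3$ and $N=\lceil r/\delta\rceil$. Let $k$ be the least multiple of $\ell$ that is at least $2\ln(\Delta+1)/\delta^2$. Again $2^k>\Delta$, and $2^k$ is polynomial in $|\psi|$. Lemma 4 gives the divergence bound. Lemmas 1 and 5 give $V^*\ge K2^{-\ell}$ for true formulas and $V^*\le2^{-\ell}+3\delta$ for false ones. The remaining properties hold by construction. ∎

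#### Limits on Policy Performance

The value threshold also limits what a compact policy can achieve, however much offline computation is spent finding it.

**Corollary 1 (No Compact Policies).** *Fix a rational $K>1$ and $0<\epsilon\le1-1/K$. Suppose that every $(\infty,K)$-bounded POMDP has a policy of value at least $(1/K+\epsilon)V^*$ computed by a randomized circuit of polynomial size. Then $\mathrm{PSPACE}=\mathrm{MA}$.*

*Proof.* Apply Theorem 3 with error $\epsilon/4$. Merlin sends a policy circuit, and Arthur estimates its value by simulation. Since $K2^{-\ell}>1/2$, a true formula has a circuit of value at least $2^{-\ell}+\epsilon/2$. For a false formula, every policy has value at most $2^{-\ell}+\epsilon/4$. Arthur distinguishes these cases with $O(\epsilon^{-2})$ episodes. ∎

For planners that use a generative model, no complexity assumption is needed. We model a problem-specific heuristic as an $L$-bit *hint*, prepared before the episode with full knowledge of the POMDP. The planner has unlimited computation, knows $b_0$ and $\mathcal Z$, and may call $G$ at any states and actions, at any time during the episode. By Lemma 3, a hint of $D\lceil\log_2|A|\rceil$ bits earns $V^*/K$ with no calls at all.

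**Theorem 4 (Exponential Cost of Improvement).** *Fix a rational $K>1$, and let $k\ge2$ be a multiple of $\lceil\log_2K\rceil$. There is a family of $(\infty,K)$-bounded POMDPs with $|A|=|O|=2$ and $D=5k+1$ with the following property. Every planner that receives an $L$-bit hint and makes fewer than $2^k$ calls to $G$ has, on some member of the family,*

$$\frac{V^{\mathrm{planner}}}{V^*}\le\frac1K+\sqrt{\frac{8\ln(L+2)}{k}} .$$

Guaranteeing the fraction $1/K+\epsilon$ therefore requires either $2^{\Omega(D)}$ calls or a hint of $2^{\Omega(\epsilon^2D)}$ bits. The proof is in Appendix D.

## 7 Example

### 7.1 A Tiger Heard Once

The tiger problem used by Lim et al. [2020] has a sensor that indicates the correct door 85% of the time. The bit audit with $K=1.7$ uses this sensor exactly once. The hidden bit $\theta_1$ is the tiger's position. One observation, at a time unknown to the agent, comes from the sensor, and all others are fair coins. The agent reports a position for every signal bit, and only its report for the real reading is scored.

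### 7.2 Consequences

Guessing locates the tiger with probability $0.5$, and trusting the sensor does so with probability $0.85$. Once the reward also depends on the streaming check, Theorem 3 makes it PSPACE-hard to distinguish value $0.85$ from value at most $0.5+\epsilon$.

The time of the reading must be hidden for this to work. If it were known, the other observations could be ignored. An optimal policy would consist of two action sequences, and the problem would be in NP.

The example also separates divergence from covering number. Suppose that there are $J$ signal bits in total. Two signal strings that differ in a fraction $\phi$ of their positions give posteriors at $\ell_1$ distance at least $2(K-1)\phi$. Every string has positive probability under every policy. Greedy packing and Hoeffding's inequality give at least $e^{J/8}$ strings that pairwise differ in more than a quarter of their positions. Hence the optimal reachable beliefs contain $e^{J/8}$ points separated by a constant, although $d_\infty\le1.7$.

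## 8 Conclusion

We have determined how far a Rényi divergence bound lowers the worst-case complexity of finite-horizon planning. The problem is in NP at the accuracies where the data processing inequality supplies an adequate open-loop plan. It is PSPACE-complete at all other constant accuracies. Thus a bound that controls the number of particles per node does not ensure that a small, well-chosen tree of nodes contains a near-optimal policy.

These results concern growing horizons and constructed instances, and they are consistent with the convergence guarantee for the full POWSS tree. They show that efficiency guarantees for heuristically focused search will need a further assumption. The hard instances suggest looking for one that limits the agent's uncertainty about which observations are informative.

# Appendix

## A Proof of Theorem 1

### A.1 Arithmetization

This step is standard [Shamir, 1992; Shen, 1992]. Write $\psi=\mathsf Q_1X_1\cdots\mathsf Q_nX_n\,\varphi$. Represent the literals $X_i$ and $\neg X_i$ by $z_i$ and $1-z_i$, and define a polynomial on $F^n$ by

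$$f_r(z)=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals }l\text{ in the clause}}(1-l(z))\Big).$$

It agrees with $\varphi$ on Boolean points, has total degree at most $3m$, and is easy to evaluate.

Let $z^{i,e}$ denote $z$ with coordinate $i$ set to $e\in\{0,1\}$. Define the operators

$$\begin{aligned}
(\forall_if)(z)&=f(z^{i,0})f(z^{i,1}),\\
(\exists_if)(z)&=1-(1-f(z^{i,0}))(1-f(z^{i,1})),\\
(\mathsf L_if)(z)&=(1-z_i)f(z^{i,0})+z_if(z^{i,1}).
\end{aligned}$$

Consider the list of $r=n(n+1)$ operators

$$\mathsf Q_1,\mathsf L_1,\dots,\mathsf L_n,\quad \mathsf Q_2,\mathsf L_1,\dots,\mathsf L_n,\quad\dots,\quad\mathsf Q_n,\mathsf L_1,\dots,\mathsf L_n .$$

For $j=r,\dots,1$, obtain $f_{j-1}$ by applying the $j$th operator to $f_j$. Then

$$f_{j-1}(z)=\Phi_j\big(z,f_j(z^{i(j),0}),f_j(z^{i(j),1})\big) \tag{3}$$

for an explicit formula $\Phi_j$ and coordinate $i(j)$.

Each $\mathsf L_i$ preserves values at Boolean points, each quantifier removes its variable, and no operator reintroduces a variable. So $f_0$ is the constant 1 if $\psi$ is true, and the constant 0 otherwise. Linearization never raises total degree, and each quantifier is applied to a multilinear polynomial. Every $f_j$ therefore has total degree at most $3m+2n$.

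### A.2 The Verifier

A transcript defines points $z_0,\dots,z_N\in F^n$ and claimed values $v_{t,j}$ for $f_j(z_t)$. Set $z_0=0$, and set $v_{t,0}=1$ for all $t$. The first message includes $v_{0,1},\dots,v_{0,r}$.

Fix distinct elements $\tau_{u,i,e}\in F$ for $0\le u<N$, $1\le i\le n$ and $e\in\{0,1\}$. There are enough because $|F|>\Delta\ge2nN$. In round $t$, let $\Gamma_t:F\to F^n$ be the interpolating curve of degree less than $2nt$ with

$$\Gamma_t(\tau_{u,i,e})=z_u^{i,e}\qquad\text{for all }u<t\text{ and all }i,e.$$

Each composition $f_j\circ\Gamma_t$ has degree at most $\Delta$. The message $M_t$ lists the coefficients of univariate polynomials $g_{t,1},\dots,g_{t,r}$ of degree at most $\Delta$. The challenge $y_t$ then defines

$$z_t=\Gamma_t(y_t),\qquad v_{t,j}=g_{t,j}(y_t)\quad(1\le j\le r).$$

The circuit $\Psi$ accepts exactly when

$$v_{t,r}=f_r(z_t)\qquad\text{for }0\le t\le N, \tag{4}$$

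and, for all $0\le u<t\le N$ and $1\le j\le r$,

$$v_{u,j-1}=\Phi_j\big(z_u,\ g_{t,j}(\tau_{u,i(j),0}),\ g_{t,j}(\tau_{u,i(j),1})\big). \tag{5}$$

These tests take polynomially many field operations.

### A.3 Completeness

If $\psi$ is true, send $v_{0,j}=f_j(z_0)$ and $g_{t,j}=f_j\circ\Gamma_t$. The curve $\Gamma_t$ depends only on earlier challenges. All claimed values are correct for every challenge sequence. Thus (4) holds, and (5) follows from (3).

### A.4 Soundness

Suppose that $\psi$ is false. Define the deepest level at which a false claim has been made by

$$\lambda_t=\max\{j:\ v_{u,j}\ne f_j(z_u)\text{ for some }u\le t\}.$$

This is well defined because $v_{0,0}=1\ne f_0$. It is nondecreasing in $t$.

The prefix ending with $M_t$ determines $\lambda_{t-1}$, $\Gamma_t$ and all polynomials of round $t$. Put $j=\lambda_{t-1}+1$. If $j\le r$ and $g_{t,j}-f_j\circ\Gamma_t$ is a nonzero polynomial, let $B_t$ be its set of roots. Otherwise let $B_t$ be empty. In both cases $|B_t|\le\Delta$.

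Consider an accepted transcript. Test (4) gives $\lambda_t<r$ for all $t$. Fix a round $t\ge1$ and let $j=\lambda_{t-1}+1\le r$. Some $u<t$ has $v_{u,j-1}\ne f_{j-1}(z_u)$. If $g_{t,j}$ were equal to $f_j\circ\Gamma_t$, then (3) and (5) would force these two values to be equal. The polynomials therefore differ, and $B_t$ is the set on which they agree.

If $y_t\notin B_t$, it follows that $v_{t,j}\ne f_j(z_t)$, so $\lambda_t\ge\lambda_{t-1}+1$. A nondecreasing sequence in $\{0,\dots,r-1\}$ has fewer than $r$ such increases. ∎

## B Proof of Lemma 1

### B.1 Affine Audit

Each fixed $x$ belongs to $H_\zeta$ with prior probability $h$. On this event $2^kZ_\zeta(x)=p/h$, and otherwise $2^kZ_\zeta(x)=(1-p)/(1-h)$. The average is 1, so the signal is uniform. Bayes' rule gives $\sigma(x,x)=p$.

For $y\ne x$, the preimages of $x$ and $y$ under the random affine map form a uniform pair of distinct field elements. Conditioned on either $x\in H_\zeta$ or $x\notin H_\zeta$, the prior probability that $y\in H_\zeta$ is therefore at most

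$$\frac{|I|}{2^k-1}\le h+2^{-k}.$$

The likelihood of $x$ is constant on each of these two events, so the posterior is a mixture of the two conditional laws. Hence $\sigma(x,y)\le h+2^{-k}$ whenever $y\ne x$. A uniform signal lies in a fixed list of size at most $\Delta$ with probability at most $\Delta2^{-k}$. This gives the bound on $\sigma^-(\Delta)$.

### B.2 Bit Audit

For any fixed secret positions, averaging over the bits $\theta_j$ makes the signal uniform. Given $x$, the pairs $(i_j,\theta_j)$ remain independent, each $i_j$ remains uniform, and $\theta_j=x_{i_j}$ with probability $(1+\beta_j)/2$. Let $c_j$ be the average of $(-1)^{x_i+y_i}$ over block $j$. Then

$$\sigma(x,y)=2^{-\ell}\prod_{j=1}^\ell(1+\beta_jc_j).$$

In particular, $\sigma(x,x)=K2^{-\ell}$.

Put $\xi_y=\ell^{-1}\sum_j\beta_jc_j\in[-1,1]$. The arithmetic–geometric mean inequality and the convexity of $(1+\xi)^\ell$ on $[0,1]$ give

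$$\sigma(x,y)\le2^{-\ell}(1+\xi_y)^\ell\le2^{-\ell}+\max(0,\xi_y).$$

For fixed $y$, the variable $\xi_y$ is a sum of $k$ independent signs with coefficients at most $1/k$. Thus $\mathbb E e^{\lambda\xi_y}\le e^{\lambda^2/(2k)}$. For $|B|\le\Delta$ and $\lambda>0$, Jensen's inequality yields

$$\mathbb E\max\Big(0,\max_{y\in B}\xi_y\Big)\le\frac1\lambda\ln\Big(1+\sum_{y\in B}\mathbb Ee^{\lambda\xi_y}\Big)\le\frac{\ln(\Delta+1)}\lambda+\frac\lambda{2k}.$$

The infimum over $\lambda$ is $\sqrt{2\ln(\Delta+1)/k}$. ∎

## C Proof of Lemma 2

Introduce a variable for each gate of $\Psi$. This gives a 3-CNF with $n'$ variables and $m'$ clauses, whose first variables are the circuit inputs. An input extends to a satisfying assignment exactly when $\Psi$ accepts it.

Read the input followed by the suffix as $m'$ consecutive assignments $e^1,\dots,e^{m'}\in\{0,1\}^{n'}$. Choose a prime $P\ge n'/\delta$ of size $O(n'/\delta)$, and let the seeds be the residues modulo $P$. The automaton with seed $\rho$ checks that $e^j$ satisfies clause $j$ for every $j$, and that the fingerprints $\sum_ie^j_i\rho^i\bmod P$ are all equal. It needs only a position counter, two residues and a constant number of flags.

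If $\Psi$ accepts the input, repeating one satisfying assignment passes for every seed. Suppose that $\Psi$ rejects. Then either a clause check fails for every seed, or some $e^j$ differs from $e^1$. In the second case, the difference of their fingerprints is a nonzero polynomial in $\rho$ of degree at most $n'$. It vanishes for at most a fraction $n'/P\le\delta$ of the seeds. ∎

## D Proof of Theorem 4

### D.1 The Family

The family is indexed by functions $f:\{0,1\}^k\to\{0,1\}^{3k}$. The initial state holds a secret $\zeta$ for the bit audit. The agent observes a signal $x\sim Z_\zeta$ over $k$ steps, and then writes $y\in\{0,1\}^k$ and $z\in\{0,1\}^{3k}$. Observations during the writing steps are fair coins. The state records $\zeta$, the clock and the written bits. The final step pays 1 exactly when $y\in H_\zeta$ and $z=f(y)$.

As in Lemma 4, $d_\infty\le K$. Writing $(x,f(x))$ shows that $V^*\ge K2^{-\ell}>1/2$. Only the final reward depends on $f$, so each call to $G$ can be simulated with at most one question of the form "is $f(y)=z$?"

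### D.2 Bounding the Discovered Values

Choose $f$ uniformly at random. Fix the planner's coins, the simulator's coins and the observations outside the signal. By truncation, we may assume that the planner obeys its call budget for every hint. Count its final output $(y,z)$ as one additional question.

For a fixed hint $\eta$, run the planner on all $2^k$ signals in turn. This asks at most $4^k$ questions. Let $B_\eta$ be the set of strings $y$ for which some question receives the answer yes.

Given all previous answers, the value of $f$ at an undiscovered $y$ is uniform on at least $8^k-4^k\ge8^k/2$ strings. Each question therefore adds a new element to $B_\eta$ with conditional probability at most $2\cdot8^{-k}$. Since $k\ge2$,

$$\mathbb E_f\,2^{|B_\eta|}\le(1+2\cdot8^{-k})^{4^k}\le\exp(2^{1-k})<2.$$

Summing over the $2^L$ hints and applying Jensen's inequality gives

$$\mathbb E_f\max_\eta|B_\eta|\le L+1. \tag{6}$$

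### D.3 Bounding the Value

Let $\eta(f)$ be the hint supplied for $f$. Whenever the planner outputs a pair with $z=f(y)$, its report $y$ belongs to $B_{\eta(f)}$. This set does not depend on the actual signal. For fixed $f$ and the fixed coins, the expected reward is therefore at most $\sigma^-(|B_{\eta(f)}|)$.

Apply Lemma 1 and (6), using that $u\mapsto\sqrt{\ln(u+1)}$ is increasing and concave. The reward averaged over $f$ is at most

$$2^{-\ell}+\sqrt{2\ln(L+2)/k}.$$

The same bound holds after averaging over the fixed coins, so some $f$ has planner value at most this quantity. Dividing by $V^*\ge K2^{-\ell}>1/2$ proves the theorem. ∎
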